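# How Safe Are Foundation Models in Randomized Experiments? The Worst-Case Law of Hybrid AIPW

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions from foundation models can make randomized experiments more precise. To guard against bad predictions, the H-AIPW estimator combines $k$ model-based estimators with a standard one, whose linear outcome regression is cross-fitted on $K$ folds. For fixed models and a non-singular covariance matrix, the combination is asymptotically valid and at least as precise as the standard estimator. We determine how far this guarantee extends.

For any fixed $K,k\ge2$, we construct experiments and bounded models, depending on the sample size, for which the covariance is non-singular but the squared $t$-statistic is, in large samples, arbitrarily close in law to a $\chi^2$ variable with $(K-1)(k-1)$ degrees of freedom. Under boundedness, non-degeneracy and fourth-moment conditions, we prove a matching upper bound: as $(K-1)(k-1)\to\infty$, the smallest universally valid critical value equals the corresponding $\chi$ quantile up to $o(1)$.

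With 30 folds and three models, the worst-case asymptotic coverage of the 95% interval is below $10^{-22}$, and the mean squared error can be 14 times that of the standard estimator. With fixed models and a singular covariance, asymptotic coverage can be below 6%. Under the conditions of the upper bound, restricting a single weight restores validity and safety.

## 1 Introduction

Randomized experiments are expensive, and foundation models offer cheap predictions of how participants will respond. These predictions may be badly biased, so a method that uses them should remain valid whatever they are. It should also be *safe*, meaning no less precise than the analysis that ignores them.

De Bartolomeis et al. (2025) address both requirements with Hybrid Augmented Inverse Probability Weighting (H-AIPW). They form one AIPW estimator from each of $k$ foundation models and one from a linear regression cross-fitted on the experiment. They then take the affine combination with the smallest estimated variance. Their theorem gives validity and safety for arbitrarily biased models, provided that the models are fixed and the covariance matrix $\Sigma$ of the $k+1$ scores is non-singular.

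The proviso looks technical, since all $k+1$ estimators are unbiased and a redundant one should do no harm. Can the guarantee be extended to singular $\Sigma$, or made uniform over the foundation models? If not, what is the worst that can happen?

We show that neither extension holds, and that the worst case is governed by
$$\nu=(K-1)(k-1),$$
where $K$ is the number of folds. Throughout, $K$ and $k$ stay fixed as the sample size $n$ grows.

- **Lower bound.** For $K,k\ge2$, the squared $t$-statistic can be arbitrarily close in law to $\chi^2_\nu$, and the mean squared error can exceed $(\nu-1)/4$ times that of the standard estimator. These examples use models that depend on $n$, with non-singular $\Sigma$. A second example uses fixed models and singular $\Sigma$.
- **Matching upper bound.** Under boundedness, non-degeneracy and fourth-moment conditions, the worst-case critical value is the $\chi_\nu$ quantile up to $o(1)$ as $\nu\to\infty$. The worst-case error is $\frac12\sqrt\nu+O(1)$ standard errors of the standard estimator.
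- **The range of the guarantee.** Under the same conditions, H-AIPW is valid and safe if the limiting standard score is much farther than $n^{-1/2}$ from the affine hull of the model scores. This order is optimal. If the weight on the standard estimator is restricted to $[0,1]$, no separation is needed.

The failure therefore comes from the cross-fitted estimator, which is the component included to provide safety.

## 2 Related work

We build on AIPW estimation (Robins et al., 1994), cross-fitting (Chernozhukov et al., 2018) and estimator averaging (Lavancier and Rochet, 2016).

**Combining cross-fitted predictions.** Guo et al. (2021) and Cohen and Fogarty (2020) obtain no-harm guarantees by a linear regression on fitted predictions. The former assume that the variance of the predictions is bounded below. Chernozhukov et al. (2026) stack cross-fitted learners by minimizing estimated variance, and their argument uses consistency of the weights. Aradillas Fernandez et al. (2026) bound the effect of fitting convex weights to pooled out-of-fold predictions, so the idea that bounded weights help is not ours. Our lower and upper bounds concern unrestricted weights that need not converge.

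**The cost of estimated weights.** Lavenberg and Welch (1981) and Mani et al. (2025) quantify the finite-sample loss from estimating control-variate coefficients. For a fixed number of models, that loss vanishes as $n\to\infty$. The loss studied here persists and grows with the number of folds.

**Nonregular cross-fitting.** Fava (2026) and He and Yan (2026) show that dependence between folds can distort inference in nonregular problems, such as model comparison and tests of heterogeneity. In our examples, each fitted score has a non-degenerate limit and each estimator is asymptotically normal. Only their combination fails.

The observation that held-out predictions can reveal held-out labels to a second stage appears in Prokhorenkova et al. (2018). Our drifting sequences follow weak-instrument asymptotics (Staiger and Stock, 1997), and our upper bounds use the projection argument of Scheffé (1953). To our knowledge, the $\chi_\nu$ law and its extremality are new.

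## 3 Background on randomized experiments

We observe $n$ independent copies $O_i$ of $O=(X,A,Y)$, with $A\in\{0,1\}$ and $Y=Y(A)$. The target is $\theta=E[Y(1)-Y(0)]$. Let $\pi_a=P(A=a)$, and write
$$\omega=(\pi_0\pi_1)^{-1/2},\qquad S=\omega(A-\pi_1),$$
so that $S$ has mean zero and variance one. The AIPW score of an outcome model $h$ can be written as
$$\psi(h)=\omega S\{Y-\bar h(X)\},\qquad \bar h(x)=\pi_0h(x,1)+\pi_1h(x,0).$$
The efficiency bound is $V_{\rm eff}=\min_h\operatorname{Var}\psi(h)$.

**Assumption 1 (Experiment).** The treatment is independent of $(X,Y(0),Y(1))$, and $\pi_1\in(0,1)$ is known. Covariates and outcomes are bounded, and $V_{\rm eff}>0$.

Under this assumption, $E\psi(h)=\theta$ for every square-integrable $h$.

### 3.1 The hybrid estimator

Split the sample into $K\ge2$ equal folds $I_1,\dots,I_K$, and let $q(i)$ be the fold of unit $i$. A learner trained outside $I_q$ returns a model $h_q$, whose $L^2$ limit is denoted by $h^\dagger$. The *standard learner* is least squares on $\phi=(1,X)$ within each arm, with or without a fixed ridge penalty. Put $V_{\rm std}=\operatorname{Var}\psi(h^\dagger)$.

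Given deterministic foundation models $f_1,\dots,f_k$, let $\bar\psi$ and $\widehat\Sigma$ be the sample mean and covariance of the vectors
$$\big(\psi_i(h_{q(i)}),\psi_i(f_1),\dots,\psi_i(f_k)\big).$$
For $\lambda\in\Lambda=\{\lambda\in\mathbb R^{k+1}:\sum_j\lambda_j=1\}$, define
$$\hat\theta_\lambda=\lambda^\top\bar\psi,\qquad \widehat V_\lambda=\lambda^\top\widehat\Sigma\lambda,\qquad T_\lambda=\sqrt n\,(\hat\theta_\lambda-\theta)/\widehat V_\lambda^{1/2}.$$
H-AIPW uses a minimizer of $\widehat V_\lambda$ over $\Lambda$. We denote the resulting quantities by $\hat\theta,\widehat V,T$. An interval with critical value $z$ covers $\theta$ when $|T|\le z$.

Let $\Sigma$ be the covariance of $(\psi(h^\dagger),\psi(f_1),\dots,\psi(f_k))$, and let $V_{\min}=\min_j\Sigma_{jj}$. Theorem 1 of De Bartolomeis et al. (2025) assumes fixed models, non-singular $\Sigma$ and $\widehat\Sigma\to\Sigma$ in probability. It concludes that $\sqrt n(\hat\theta-\theta)$ is asymptotically centered normal with variance $\min_\Lambda\lambda^\top\Sigma\lambda\le V_{\min}$. The theorem is stated for an independent training sample, while their algorithm uses cross-fitting. We study the algorithm, and our results do not contradict the theorem.

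To study uniformity, we let the models depend on $n$. The next assumption excludes failures caused by a few units of high leverage.

**Assumption 2 (Models).** The models are uniformly bounded. There is a constant $C$ such that, for all $n$, $\|g\|_{L^4}\le C\|g\|_{L^2}$ for every $g$ in $\mathcal G_n=\operatorname{span}\{\phi,\bar h^\dagger,\bar f_1,\dots,\bar f_k\}$.

The moment inequality is automatic if $X$ takes finitely many values. It also holds for fixed bounded models whenever $h^\dagger\in L^4$.

## 4 Methodology and main results

We first construct a least favorable experiment, then prove that it is essentially the worst case, and finally give a valid procedure.

### 4.1 A least favorable experiment

Fix $K,k\ge2$ and $\pi_1\in(0,1)$. Let $d=k-1$, and let $s>0$ be small. The covariates are $X=(B_1,B_2,R)$, with three independent components:

- $B_1$ and $B_2$ are uniform signs.
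- $R\in\mathbb R^d$ equals each of $\pm e_1,\dots,\pm e_d$ with probability $s^6/2$, and is zero otherwise.

The distribution $P_s$ is defined by
$$Y=s^2B_1B_2+\frac{s\,t(X)}{S},\qquad t(X)=|R|^2-ds^6 .$$
The outcome has a nonlinear main effect, and the treatment effect differs on a small subgroup. Both $B_1B_2$ and $t$ are orthogonal to $\phi$. Hence $\theta=0$, and $h^\dagger=0$ for the standard learner.

We use two collections of models, each making the same prediction in both arms.

**Drifting models.** For a constant $\gamma>0$ and $a_n=s/\{(K-1)\sqrt n\}$, let
$$f_1=\gamma a_nB_1B_2,\qquad f_{j+1}=f_1+R_j\quad(1\le j\le d).$$

**Fixed models.** Let
$$f_1=0,\qquad f_2=s^2B_1B_2-R_1,\qquad f_{j+1}=R_j\quad(2\le j\le d).$$

For each small $s$, both collections satisfy Assumptions 1 and 2. Below, $N\sim\mathcal N(0,1)$ and $Q\sim\chi^2_\nu$ are independent. Convergence "as $n\to\infty$ and then $s\to0$" means that $\lim_{s\to0}\limsup_n$ of the Prokhorov distance is zero.

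**Theorem 1 (Limit law in the least favorable experiment).** *Use the standard learner under $P_s$. As $n\to\infty$ and then $s\to0$,*
$$\left(\frac{\sqrt n(\hat\theta-\theta)}{\sqrt{V_{\min}}},\ \frac{\widehat V}{V_{\min}},\ T\right)\rightsquigarrow\left(\frac{Q(N-\gamma)}{\gamma^2+Q},\ \frac{Q}{\gamma^2+Q},\ (N-\gamma)\sqrt{\frac{Q}{\gamma^2+Q}}\right)\tag{1}$$
*in each of the following cases.*

1. *For the drifting models, $\gamma$ is the constant in their definition. The matrix $\Sigma$ is non-singular for every $n$, and $V_{\min}/V_{\rm std}\to1$.*
2. *For the fixed models, $\gamma=-(K-1)N$. The matrix $\Sigma$ is singular, but $\widehat\Sigma$ is invertible with probability tending to one.*

**Corollary 1 (Loss of validity and safety).** *Use the standard learner and the drifting models, and let $z,\varepsilon>0$. There are fixed $\gamma$ and $s$ such that*
$$\limsup_nP_s(|T|\le z)\le P(Q\le z^2)+\varepsilon.\tag{2}$$
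*For $\gamma^2=\nu+2$ and all sufficiently small fixed $s$,*
$$\liminf_n\frac{nE(\hat\theta-\theta)^2}{V_{\rm std}}\ge\frac{\nu(\nu+2)}{4(\nu+3)}-\varepsilon.\tag{3}$$

Both results are proved in Appendix A.2. The mechanism is as follows. The regression used on fold $q$ is approximately the full-sample fit minus a multiple of that fold's contribution. The foundation models cancel the common fit in $k-1$ directions, leaving a term that depends on the fold's own treatments. There are $K-1$ contrasts between folds in each direction, which gives $\nu$ degrees of freedom. The remaining term has size $n^{-1/2}$, but it receives a weight of order $\sqrt n$.

**Other choices of weights.** One might minimize the variance only approximately. One might also cross-fit the covariance matrix, as De Bartolomeis et al. suggest for finite-sample undercoverage. By *cross-fitted weights* we mean the direct implementation of this idea. For each fold, minimize the sample variance of the existing scores outside it and apply the resulting weights inside it. Then report the mean and variance of the $n$ combined scores.

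**Proposition 1 (Lower bounds for other weights).** *Use the standard learner and the drifting models. Let $z,\varepsilon>0$ and $\kappa\ge1$, and let $Q'\sim\chi^2_k$ be independent of $Q$. There are fixed $\gamma$ and $s$ for which (2) holds with cross-fitted weights, and*
$$\limsup_nP_s\Big(\exists\lambda\in\Lambda:\ \widehat V_\lambda\le\kappa\widehat V,\ |T_\lambda|\le z\Big)\le P\Big(\sqrt Q\le z\sqrt\kappa+\sqrt{(\kappa-1)Q'}\Big)+\varepsilon .$$

The proof is in Appendix A.3. For fixed $k$, the probability on the right tends to zero when $K\to\infty$ and $\kappa=o(K)$. Thus every weighting rule that stays within a factor $o(K)$ of the smallest estimated variance fails, even a rule that knows $P_s$.

### 4.2 A matching upper bound

**Theorem 2 (Worst case for the standard learner).** *Fix $K\ge2$, $k\ge1$ and a distribution $P$, and use the standard learner. Suppose that Assumptions 1 and 2 hold and that*
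$$E\big[\phi\phi^\top\{Y-h^\dagger(X,A)\}^2\big]\ \text{is positive definite.}\tag{4}$$
*Then there are random variables $N_n,J_n,\Xi_n$ with*
$$T^2\le J_n+\Xi_n^2+o_p(1),\qquad \frac{\sqrt n|\hat\theta-\theta|}{\sqrt{V_{\rm std}}}\le\frac{|N_n|+\sqrt{J_n+\Xi_n^2}}2+o_p(1),$$
*where $N_n\rightsquigarrow\mathcal N(0,1)$ and, for all $x>0$,*
$$\limsup_nP(J_n>x)\le P(\chi^2_{\nu+1}>x),\qquad \limsup_nP(|\Xi_n|>x)\le4x^{-2/3}.$$

The bound on $\Xi_n$ does not depend on $K$, $k$, $P$ or the number of covariates. This makes the theorem sharp when either $K$ or $k$ is large.

To state the consequence, fix $\alpha\in(0,1)$. Let $z^\star$ be the infimum of the values $z$ such that $\limsup_nP(|T|>z)\le\alpha$ for every distribution and model sequence allowed in Theorem 2. Define $e^\star$ in the same way for $\sqrt{n/V_{\rm std}}\,|\hat\theta-\theta|$. Write $\chi_{\nu,p}$ for the $p$-quantile of $\sqrt Q$.

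**Corollary 2 (Sharp constants).** *For all $K,k\ge2$, we have $z^\star\ge\chi_{\nu,1-\alpha}$. As $\nu\to\infty$,*
$$z^\star=\chi_{\nu,1-\alpha}+o(1),\qquad e^\star=\tfrac12\sqrt\nu+O(1).$$

Appendix A.4 contains both proofs. With equal treatment probabilities, neither a different learner nor high leverage can increase the order of the critical value.

**Proposition 2 (Arbitrary learners and models).** *Suppose that Assumption 1 holds with $\pi_1=1/2$. For any learner, convergent or not, and any sequence of real-valued models,*
$$T^2\le\Gamma_n+o_p(1),\qquad \Gamma_n\ge0,\qquad E\Gamma_n\le\nu+2K+1.$$

The proof is in Appendix A.5. For $k\ge2$, we have $\nu+2K+1\le6\nu$, so Markov's inequality gives a valid critical value of order $\sqrt\nu$.

### 4.3 A recipe with uniform validity

Collinearity among the foundation models themselves is harmless. The relevant distance is
$$\rho_n=\min_{\sum_jw_j=1}\Big\|\psi(h^\dagger)-\sum_{j=1}^kw_j\psi(f_j)\Big\|_{L^2},$$
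whose square is at least the smallest eigenvalue of $\Sigma$.

**Theorem 3 (Range of the guarantee).** *Suppose that Assumptions 1 and 2 hold. Use any learner with $\|\bar h_q-\bar h^\dagger\|_{L^2}=O_p(\epsilon_n)$ for each $q$, where $\epsilon_n\to0$. Let $\mathcal I$ be a fixed closed interval containing $0$, possibly $\mathbb R$. Compute $\hat\theta$ and $\widehat V$ by minimizing over $\{\lambda\in\Lambda:\lambda_1\in\mathcal I\}$, and let $V_n^\star$ be the minimum of $\lambda^\top\Sigma\lambda$ over this set. If $\mathcal I$ is bounded, or if $\rho_n/\epsilon_n\to\infty$, then*
$$\sqrt{n/V_n^\star}\,(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,1),\qquad \widehat V/V_n^\star\xrightarrow{p}1.$$
*If also $1\in\mathcal I$, then $V_n^\star\le V_{\min}$.*

The proof is in Appendix A.6. For the standard learner, the original H-AIPW is therefore valid when $\sqrt n\rho_n\to\infty$. The drifting models have $\rho_n=\omega\gamma a_n\asymp n^{-1/2}$, so this order cannot be lowered.

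The theorem gives a procedure that needs no separation:

1. **Compute the scores** and $\widehat\Sigma$ as in H-AIPW.
2. **Restrict one weight.** Minimize $\lambda^\top\widehat\Sigma\lambda$ subject to $\sum_j\lambda_j=1$ and $0\le\lambda_1\le1$.
3. **Report the usual interval** with the normal critical value.

The restricted optimum $V_n^\star$ may exceed the unrestricted one, but it never exceeds the variance of any individual score.

## 5 Numerical implications

De Bartolomeis et al. use $K=30$ folds, $k=3$ language models and a fixed ridge penalty, so $\nu=58$. The table gives large-sample consequences for this configuration. Each entry holds for a sufficiently small fixed $s$, in an experiment with four covariates.

| Models | Quantity | Value |
|---|---|---|
| Fixed | Coverage of the 95% interval | below 6% |
| Drifting, large $\gamma$ | Coverage of the 95% interval | below $10^{-22}$ |
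| Drifting, large $\gamma$ | Critical value needed for 95% coverage | above 8.7 |
| Drifting, $\gamma^2=60$ | Mean squared error relative to standard AIPW | above 14.2 |
| Drifting, $\gamma^2=60$ | Reported variance relative to standard AIPW | near $Q/(60+Q)$ in law |

In the last two rows, H-AIPW reports that it has roughly halved the variance while its mean squared error has grown fourteenfold.

For the first row, (1) gives the limit $T^2=900N^2Q/(841N^2+Q)$. If $|T|\le1.96$ and $Q\ge25$, then $N^2<1/200$. This event has probability below $0.057$, and the Chernoff bound gives $P(Q<25)<0.001$. The second row uses $P(Q\le2x)\le x^{29}/29!$ with $2x=1.96^2$. The remaining rows follow from $\chi_{58,0.95}\approx8.76$, (3) and (1).

## 6 Conclusion

The guarantee for H-AIPW cannot be made uniform over foundation models, and its non-singularity assumption cannot be dropped. For the standard learner, under the conditions of Theorem 2, the worst-case critical value is that of a $\chi$ law with $(K-1)(k-1)$ degrees of freedom, up to a term that vanishes as this number grows. Bounding the weight on the cross-fitted estimator removes the problem.

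Our examples are least favorable, large-sample constructions, and they do not show that any published interval undercovers. We do not determine the exact critical value for small $\nu$. Proposition 1 does not cover fully nested cross-fitting, in which the outcome regression is refitted inside each training set.

# Appendices

## A Proofs

### A.1 H-AIPW as a projection

Let $\mathcal E_n$ be a deterministic space of mean-zero functions of $O$. Suppose that its dimension is bounded and that it has an orthonormal basis with fourth moments $o(n)$. The law of $O$ may depend on $n$.

Give $\mathcal H=\mathcal E_n^K$ the inner product $\langle x,y\rangle=K^{-1}\sum_qE[x_qy_q]$. For random elements of $\mathcal H$, the expectation is over a fresh observation. We identify $x\in\mathcal E_n$ with $(x,\dots,x)\in\mathcal H$, and define
$$\mathbb G_qg=\sqrt{K/n}\sum_{i\in I_q}g(O_i),\qquad \mathbb Gx=K^{-1/2}\sum_q\mathbb G_qx_q .$$
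The centered combined scores form a random affine space
$$\mathcal A=\Big\{\Big(\lambda_1\psi(h_q)+\sum_j\lambda_{j+1}\psi(f_j)-\theta\Big)_{q\le K}:\lambda\in\Lambda\Big\},$$
whose direction space we denote by $\mathcal C$.

**Lemma 1.**

1. *The values of $\mathbb G$ on a deterministic orthonormal system of fixed size converge to independent standard normals. In particular, $\sup_{x\ne0}|\mathbb Gx|/\|x\|=O_p(1)$.*
2. *Uniformly in $x,y\in\mathcal H$, the sample covariance of $x_{q(i)}(O_i)$ and $y_{q(i)}(O_i)$ is $\langle x,y\rangle+o_p(1)\|x\|\|y\|$.*
3. *If $\mathcal A\subset\mathcal H$ has minimum-norm element $r^\circ\neq0$, then*
$$\sqrt n(\hat\theta-\theta)=\mathbb Gr^\circ+o_p(1)\|r^\circ\|,\qquad \widehat V=(1+o_p(1))\|r^\circ\|^2.$$

*Proof.* Part 1 is Lyapunov's theorem. By Chebyshev's inequality, the empirical Gram matrix of the basis converges to the identity in each fold. Sample means are uniformly $O_p(n^{-1/2})\|x\|$, which gives part 2.

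Let $\hat r\in\mathcal A$ minimize the sample variance. Part 2 gives $\|\hat r\|^2\le(1+o_p(1))\|r^\circ\|^2$. Hence
$$\|\hat r-r^\circ\|^2=\|\hat r\|^2-\|r^\circ\|^2=o_p(1)\|r^\circ\|^2.$$
Since $\sqrt n(\hat\theta-\theta)=\mathbb G\hat r$, part 3 follows. ∎

Under Assumptions 1 and 2, the lemma applies to
$$\mathcal E_n=\operatorname{span}\{u,\ Sg:g\in\mathcal G_n\},\qquad u=\psi(h^\dagger)-\theta.\tag{5}$$
Indeed, $\|bu+Sg\|\ge|b|\sqrt{V_{\rm eff}}$ for every scalar $b$. Both summands therefore have $L^2$ norm $O(\|bu+Sg\|)$, and by Assumption 2 the same holds for their $L^4$ norms.

For fixed $P$ and the standard learner, put $e=Y-h^\dagger(X,A)$ and $\zeta=(E\phi\phi^\top)^{-1}S^2\phi e$. Note that $S^2=\pi_0A/\pi_1+\pi_1(1-A)/\pi_0$. The normal equations in the two arms give
$$\bar h_q-\bar h^\dagger=n^{-1/2}\phi^\top\Delta_q,\qquad \Delta_q=\frac{\sqrt K}{K-1}\sum_{p\ne q}\mathbb G_p\zeta+o_p(1).\tag{6}$$
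Under (4), $\Omega=\operatorname{Cov}\zeta$ is positive definite.

### A.2 Proofs of Theorem 1 and Corollary 1

It suffices to prove (1) along every sequence with $s\to0$ and $ns^6\to\infty$. If the iterated limit failed, one could extract such a sequence on which the distance stays bounded away from zero.

Put $\xi=R/s^3$ and rescale the features to $\phi=(1,B_1,B_2,\xi)$, so that $E\phi\phi^\top=I$. The functions $SB_1B_2$, $t/\|t\|$ and the coordinates of $S\phi$ have mean zero and are orthonormal. Their fourth moments are $O(s^{-6})=o(n)$. We apply Lemma 1 to their span. Note that
$$\psi(0)=\omega(s^2SB_1B_2+st),\qquad \|st\|=O(s^4).\tag{7}$$

**Step 1: the cross-fitted regression.** Let $n'=n(K-1)/K$. In arm $a$, the training Gram matrix divided by $n'$ is $\pi_aI+o_p(1)$. A fixed ridge penalty adds only $O(1/(ns^6))$. The vector $\mathbf 1\{A=a\}\phi Y$ has mean zero and $L^2$ norm $O(s)$. The coefficient vector of $\bar h_q$ is therefore
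$$\frac1{n'}\sum_{i\notin I_q}S_i^2\phi_iY_i+o_p(s/\sqrt n).$$
Since $t\xi=(1-ds^6)\xi$,
$$S^2\phi Y=sS\,(0,0,0,\xi)+\big\{s^2S^2B_1B_2\phi+sS\,(t,tB_1,tB_2,-ds^6\xi)\big\}.$$
The term in braces has mean zero and $L^2$ norm $O(s^2)$, so its average is $o_p(s/\sqrt n)$.

Define
$$U_q=\mathbb G_q(S\xi),\qquad \bar U=\frac1K\sum_qU_q,\qquad G=\sqrt K\,\bar U,\qquad \ell_q=\sqrt K\,(U_q-\bar U)^\top S\xi.$$
We have shown that $\bar h_q/a_n=\sqrt K\,(K\bar U-U_q)^\top\xi+o_p(1)$ in $L^2$. Equivalently, in the norm of $\mathcal H$,
$$(-S\bar h_q/a_n)_{q\le K}=\ell-(K-1)G^\top S\xi+o_p(1).\tag{8}$$

Because $\sum_q\ell_q=0$, the element $\ell$ is orthogonal to everything that is constant across folds. Direct calculation gives
$$\mathbb G\ell=\|\ell\|^2=\sum_q|U_q-\bar U|^2=:Q_n.\tag{9}$$
By Lemma 1, $(Q_n,G,\mathbb G(SB_1B_2))$ converges to independent $\chi^2_\nu$, $\mathcal N(0,I_d)$ and $\mathcal N(0,1)$ variables.

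**Step 2: the drifting models.** Put $g=SB_1B_2$ and $\sigma=\omega s^2$. By (7), $\mathcal A$ contains $\psi(f_1)=\sigma(g+o(1))$. Its direction space is spanned by $S\xi$ and $(S(f_1-\bar h_q)/a_n)_q$. By (8),
$$\mathcal C=\operatorname{span}\{S\xi_1,\dots,S\xi_d,\ \gamma g+\ell+o_p(1)\}.\tag{10}$$
Both $V_{\min}$ and $V_{\rm std}$ equal $\sigma^2(1+o(1))$.

**Step 3: the fixed models.** Now put $g=S\xi_1$ and $\sigma=\omega s^3$. The space $\mathcal A$ contains
$$\psi(f_2)=\omega(st+SR_1)=\sigma(g+o(1)).$$
The other scores have variance of order $s^4$, so $V_{\min}=\sigma^2(1+o(1))$. Since $Sf_2/s^2=SB_1B_2+o(1)$, equation (8) gives
$$\mathcal C=\operatorname{span}\{SB_1B_2+o(1),\ S\xi_2,\dots,S\xi_d,\ \gamma g+\ell+o_p(1)\},$$
where now $\gamma=-(K-1)G_1=-(K-1)\mathbb Gg$.

**Step 4: projection.** In both cases, the leading terms of the generators of $\mathcal C$ are mutually orthogonal, and all but the last are orthogonal to $g$. Their norms and the reciprocals of their norms are tight, because $Q_n\rightsquigarrow\chi^2_\nu$. The remainders therefore change the projection by $o_p(1)$, and
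$$\frac{r^\circ}\sigma=g-\frac{\gamma(\gamma g+\ell)}{\gamma^2+Q_n}+o_p(1)=\frac{Q_ng-\gamma\ell}{\gamma^2+Q_n}+o_p(1).$$
By (9),
$$\frac{\mathbb Gr^\circ}\sigma=\frac{Q_n(\mathbb Gg-\gamma)}{\gamma^2+Q_n}+o_p(1),\qquad \frac{\|r^\circ\|^2}{\sigma^2}=\frac{Q_n}{\gamma^2+Q_n}+o_p(1).$$
In both cases $(\mathbb Gg,Q_n)\rightsquigarrow(N,Q)$, so Lemma 1 proves (1).

**Step 5: ranks.** Fix a small $s$. The quantity $|st/S|$ has order $s$ or $s^7$, so $Y$ never vanishes and (4) holds.

For the drifting models, the $k+1$ population scores span the $k+1$ linearly independent functions $t,SB_1B_2,S\xi_1,\dots,S\xi_d$. Thus $\Sigma$ is non-singular.

For the fixed models, $f_1=h^\dagger$ makes $\Sigma$ singular. However, the $k$ model scores are linearly independent and constant across folds. By (6), $\Delta_1-\Delta_2$ has a non-degenerate normal limit, so the fitted score varies across folds with probability tending to one. The $k+1$ scores are then linearly independent in $\mathcal H$. By Lemma 1(2), $\widehat\Sigma$ is invertible with probability tending to one. ∎

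*Proof of Corollary 1.* As $\gamma\to\infty$, the last coordinate of the limit in (1) tends to $-\sqrt Q$. Choosing $\gamma$ large and then $s$ small gives (2).

The $\chi^2$ density satisfies $E[Q^2F(Q)]=\nu(\nu+2)E[F(\chi^2_{\nu+4})]$ for nonnegative $F$. By Jensen's inequality, the first coordinate of the limit has second moment
$$(1+\gamma^2)\,\nu(\nu+2)\,E\big[(\gamma^2+\chi^2_{\nu+4})^{-2}\big]\ge\frac{(1+\gamma^2)\nu(\nu+2)}{(\gamma^2+\nu+4)^2}.$$
Set $\gamma^2=\nu+2$. Second moments are lower semicontinuous under weak convergence, which gives (3). ∎

### A.3 Proof of Proposition 1

We keep the sequences of Appendix A.2 and the notation of its Step 2.

**Approximate minimizers.** If $\widehat V_\lambda\le\kappa\widehat V$, then by Lemma 1 the corresponding score is $r^\circ+x$, where $x\in\mathcal C$ and $\|x\|^2\le(\kappa-1+o_p(1))\|r^\circ\|^2$. By (9) and (10),
$$Q_n':=\sup_{0\ne x\in\mathcal C}\frac{(\mathbb Gx)^2}{\|x\|^2}=|G|^2+\frac{(\gamma\,\mathbb Gg+Q_n)^2}{\gamma^2+Q_n}+o_p(1).$$
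Simultaneously for all such $\lambda$,
$$\sqrt\kappa\,|T_\lambda|\ge|T|-\sqrt{(\kappa-1)Q'_n}-o_p(1).$$
As $\gamma\to\infty$, the limit law of $(|T|,Q'_n)$ tends to that of $(\sqrt Q,Q')$.

**Cross-fitted weights.** Let $\bar U_{-q}$ be the mean of $U_p$ over $p\ne q$. Define
$$\ell^{(q)}_p=\sqrt K\,(U_p-\bar U_{-q})^\top S\xi\quad(p\le K),\qquad L_q=\frac K{K-1}\sum_{p\ne q}|U_p-\bar U_{-q}|^2.$$
Since $\ell^{(q)}-\ell$ lies in the span of $S\xi$, the elements of $\mathcal A/\sigma$ are
$$g+o(1)-\beta\{\gamma g+\ell^{(q)}+o_p(1)\}-v^\top S\xi,\qquad \beta\in\mathbb R,\ v\in\mathbb R^d,$$
where the remainders do not depend on $(\beta,v)$.

On the $K-1$ training folds, $g$, $\ell^{(q)}$ and $S\xi$ are orthogonal, and $\ell^{(q)}$ has squared norm $L_q$. Lemma 1(2), applied to these folds, shows that the fitted coefficients are $v=o_p(1)$ and $\beta=\gamma/(\gamma^2+L_q)+o_p(1)$.

On the held-out fold, $\ell^{(q)}_q=K\ell_q/(K-1)$. The combined scores are therefore $\sigma(x+o_p(1))$, where
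$$x_q=\frac{L_q\,g-\gamma K\ell_q/(K-1)}{\gamma^2+L_q}.$$
Their $t$-statistic is $\mathbb Gx/\|x\|+o_p(1)$. The ratio is an almost everywhere continuous function of the asymptotically Gaussian variables $(U_q,\mathbb G_qg)_q$. As $\gamma\to\infty$, we have $\gamma x\to-K\ell/(K-1)$, so by (9) its limit law tends to that of $-\sqrt Q$.

Choosing $\gamma$ large and then $s$ small proves both claims. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

Use the space (5), and define
$$F=\operatorname{span}\{\psi(f_j)-\psi(f_1):j\le k\},\qquad F_+=\operatorname{span}(u,F),\qquad c_q=\psi(h_q)-\psi(f_1).$$
Then $\mathcal C=\operatorname{span}(F,c)$. Let $d_n=\dim F\le k-1$. Since $V_{\rm eff}>0$, we have $u\notin F$ and $\dim F_+=d_n+1$.

Let $r$ be the residual of $u$ after projection onto $\mathcal C$, and let $u_0$ be its residual after projection onto $F$. By (6), $\mathcal A$ contains a point within $O_p(n^{-1/2})$ of $u$, so $\|r-r^\circ\|=o_p(1)$. Each $r_q$ is a centered AIPW score, so $V_{\rm eff}\le\|r\|^2\le V_{\rm std}$. Lemma 1 gives
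$$\sqrt n(\hat\theta-\theta)=\mathbb Gr+o_p(1),\qquad T=\mathbb Gr/\|r\|+o_p(1).\tag{11}$$

**Step 1: counting dimensions.** The population normal equations imply
$$E[uS\phi]=\omega E\big[\phi\{\pi_0Y(1)+\pi_1Y(0)-\bar h^\dagger\}\big]=0.$$
By (6), $E[uc_q]$ therefore does not depend on $q$. Consider the deterministic space
$$\mathcal B=\{x\in F_+^K:\ E[ux_q]\text{ does not depend on }q,\ \ x\perp F\}.$$
The first condition removes $K-1$ dimensions and is satisfied by $F$. The second removes a further $d_n$. Thus
$$\dim\mathcal B=K(d_n+1)-(K-1)-d_n\le\nu+1.$$

Let $c_q^\perp$ be the residual of $c_q$ after projection onto $F_+$. Then $c^\perp\perp F_+^K$. Write $r=u-\beta c-v$ with $v\in F$. The element
$$r+\beta c^\perp=u-\beta(c-c^\perp)-v$$
lies in $F_+^K$ and has the same inner product with $u$ in each fold. It is orthogonal to $F$ because both $r$ and $c^\perp$ are. Hence it belongs to $\mathcal B$. So does $u_0$, and therefore
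$$r,u_0\in\mathcal B\oplus\operatorname{span}(c^\perp).$$

Define
$$J_n=\sup_{0\ne x\in\mathcal B}\frac{(\mathbb Gx)^2}{\|x\|^2},\qquad \Xi_n=\frac{\mathbb Gc^\perp}{\|c^\perp\|},\qquad N_n=\frac{\mathbb Gu_0}{\|u_0\|},$$
with $\Xi_n=0$ if $c^\perp=0$. Lemma 1(1), applied along subsequences of constant dimension, gives the claims about $J_n$ and $N_n$.

By Cauchy–Schwarz, $(\mathbb Gx)^2\le(J_n+\Xi_n^2)\|x\|^2$ on $\mathcal B\oplus\operatorname{span}(c^\perp)$. Taking $x=r$ and using (11) proves the bound on $T^2$.

Next, $u_0-r\in\mathcal C$ is orthogonal to $r$, so $\|r-u_0/2\|=\|u_0\|/2$. Taking $x=r-u_0/2$ gives
$$|\mathbb Gr|\le\tfrac12\|u_0\|\Big(|N_n|+\sqrt{J_n+\Xi_n^2}\Big).$$
Since $\|u_0\|^2\le V_{\rm std}$, this proves the bound on the error.

**Step 2: the remaining direction.** In an orthonormal basis of $\mathcal E_n$, equation (6) gives $c_q^\perp=y+M\Delta_q$, where the vector $y$ and the matrix $M$ are deterministic but may depend on $n$. If both vanish, then $\Xi_n=0$. Otherwise, since $\Xi_n$ is invariant under positive rescaling, we may assume that
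$$|y|^2+\frac K{K-1}\operatorname{tr}(M\Omega M^\top)=1.\tag{12}$$
As $\Omega$ is positive definite, $M$ is then bounded, and the remainder in (6) stays negligible.

Every subsequence has a further subsequence along which the dimension is constant and $y$, $M$ and the covariance between the basis and $\zeta$ all converge. Along it, the normalized fold sums of the basis and of $\zeta$ converge to centered Gaussian pairs $(W_q,Z_q)$. These pairs are independent across $q$, with $\operatorname{Cov}W_q=I$ and $\operatorname{Cov}Z_q=\Omega$. Put
$$D_q=y+\frac{\sqrt K}{K-1}M\sum_{p\ne q}Z_p .$$
The denominator of $\Xi_n$ converges to $H=(K^{-1}\sum_q|D_q|^2)^{1/2}$, jointly with the numerator, whose limit is
$$L=K^{-1/2}\sum_qW_q^\top y+\frac1{K-1}\sum_{p<q}\big(W_q^\top MZ_p+W_p^\top MZ_q\big).$$
The linear term and the terms for distinct pairs are mutually uncorrelated. Each pair term has second moment at most $4\operatorname{tr}(M\Omega M^\top)$. By (12), $EL^2\le2$.

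For a scalar Gaussian $D$ with mean $\mu$ and variance $v$, and for $b>0$,
$$Ee^{-bD^2}=(1+2bv)^{-1/2}\exp\Big(-\frac{b\mu^2}{1+2bv}\Big)\le\{1+2b(v+\mu^2)\}^{-1/2}.$$
Each $D_q$ is a Gaussian vector with $E|D_q|^2=1$. Diagonalizing its covariance and multiplying the scalar bounds gives $Ee^{-b|D_q|^2}\le(1+2b)^{-1/2}$. By convexity of the exponential, the same bound holds for $Ee^{-bH^2}$.

Taking $b=1/(2\delta^2)$ yields $P(H\le\delta)\le e^{1/2}\delta$. In particular, $H>0$ almost surely, and $\Xi_n\rightsquigarrow L/H$ along the subsequence. With $\delta=x^{-2/3}$,
$$P(|L|/H\ge x)\le e^{1/2}\delta+\frac2{x^2\delta^2}\le4x^{-2/3}.$$
The portmanteau theorem completes the proof. ∎

*Proof of Corollary 2.* The drifting example satisfies (4), so (2) gives $z^\star\ge\chi_{\nu,1-\alpha}$. Conversely, fix $\varepsilon\in(0,\alpha)$ and put $x=(4/\varepsilon)^{3/2}$. Theorem 2 and a union bound give
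$$(z^\star)^2\le\chi_{\nu+1,1-\alpha+\varepsilon}^2+x^2.$$
For fixed $p$, we have $\chi_{\nu,p}=\sqrt\nu+\Phi^{-1}(p)/\sqrt2+o(1)$, where $\Phi$ is the standard normal distribution function. Letting $\nu\to\infty$ and then $\varepsilon\to0$ proves the claim for $z^\star$.

The same union bound, now including $N_n$, gives $e^\star\le\frac12\sqrt\nu+O(1)$. For the reverse inequality, take $\gamma=\sqrt\nu$ in Theorem 1. As $\nu\to\infty$,
$$\frac{Q(N-\sqrt\nu)}{\nu+Q}=-\tfrac12\sqrt\nu+O_p(1).\qquad∎$$

### A.5 Proof of Proposition 2

Here $S=\pm1$. Without changing the observed law, take $Y(0)$ and $Y(1)$ to be independent given $X$. Put $m=\{Y(1)+Y(0)\}/2$ and $\tau=Y(1)-Y(0)-\theta$. Then
$$\psi(h)-\theta=\tau+2S(m-\bar h).$$
We have $\operatorname{Var}\tau>0$. Otherwise the potential outcomes would be functions of $X$ with constant difference, forcing $V_{\rm eff}=0$.

We now work with vectors of sample values in Euclidean $\mathbb R^n$, and write $\Pi$ for orthogonal projection. Let $F$ be spanned by the vectors $S(\bar f_j-\bar f_1)$. Let $\mathcal L_q$ be spanned by the restrictions to $I_q$ of $F$, $S(m-\bar f_1)$ and $S(\bar h_q-\bar f_1)$. Put $\mathcal L=\bigoplus_q\mathcal L_q$, so that $F\subset\mathcal C\subset\mathcal L$.

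Condition on all covariates and potential outcomes, and on $h_q$. Then $\Pi_{\mathcal L_q}=\operatorname{diag}(S)H_q\operatorname{diag}(S)$ for a fixed projection $H_q$ supported on $I_q$, where the signs are independent and uniform. Consequently,
$$E|\Pi_{\mathcal L_q}\mathbf 1|^2=E\dim\mathcal L_q,\qquad E|\Pi_{\mathcal L_q}\tau|^2=O(1).$$
Likewise $E|\Pi_F\mathbf 1|^2=E\dim F$. Since $\dim\mathcal L_q\le\dim F+2$, the variable $J=|\Pi_{\mathcal L\ominus F}\mathbf 1|^2$ satisfies $EJ\le\nu+2K$.

The residual of $\psi(f_1)-\theta$ after projection onto $\mathcal C$ is $r=\tau+v-\Pi_{\mathcal C}\tau$, for some $v\in\mathcal L\ominus F$. Both $|\Pi_{\mathcal L}\tau|$ and $|\Pi_{\mathcal L}\mathbf 1|$ are $O_p(1)$, so
$$\mathbf 1^\top r=\mathbf 1^\top\tau+\mathbf 1^\top v+O_p(1),\qquad |r|^2=(1+o_p(1))\big(n\operatorname{Var}\tau+|v|^2\big).$$
By Cauchy–Schwarz,
$$\frac{(\mathbf 1^\top r)^2}{|r|^2}\le\Gamma_n+o_p(1),\qquad \Gamma_n=\frac{(\mathbf 1^\top\tau)^2}{n\operatorname{Var}\tau}+J,$$
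and $E\Gamma_n\le\nu+2K+1$.

Finally, $\hat\theta-\theta$ is the intercept in the least-squares regression of $\psi(f_1)-\theta$ on $\mathcal C$. With $\tilde n=n-|\Pi_{\mathcal C}\mathbf 1|^2=n-O_p(1)$,
$$\hat\theta-\theta=\mathbf 1^\top r/\tilde n,\qquad (n-1)\widehat V=|r|^2-(\mathbf 1^\top r)^2/\tilde n.$$
Thus $T^2=(\mathbf 1^\top r)^2/|r|^2+o_p(1)$. ∎

### A.6 Proof of Theorem 3

Let $r_\lambda=\lambda_1\psi(h^\dagger)+\sum_j\lambda_{j+1}\psi(f_j)-\theta$. It belongs to the space (5) and satisfies $\|r_\lambda\|^2\ge V_{\rm eff}$. The actual centered score of unit $i$ is $r_\lambda(O_i)+\lambda_1D_i$, where
$$D_i=-\omega S_i(\bar h_{q(i)}-\bar h^\dagger)(X_i).$$
Given $h_q$, the $D_i$ in fold $q$ are independent with mean zero and variance $O_p(\epsilon_n^2)$. Hence
$$n^{-1}\sum_iD_i^2=O_p(\epsilon_n^2),\qquad n^{-1/2}\sum_iD_i=O_p(\epsilon_n).$$

We claim that $|\lambda_1|\epsilon_n/\|r_\lambda\|\to0$ uniformly over feasible $\lambda$. This is immediate if $\mathcal I$ is bounded. Otherwise, the definition of $\rho_n$ and the boundedness of $f_1$ give
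$$|\lambda_1|\rho_n\le\|r_\lambda-\{\psi(f_1)-\theta\}\|=O(\|r_\lambda\|),$$
and $\epsilon_n/\rho_n\to0$.

By Lemma 1(2), it follows that $\widehat V_\lambda=(1+o_p(1))\|r_\lambda\|^2$ uniformly over feasible $\lambda$. Since $V_n^\star$ is bounded above and away from zero, the minimizer $\hat\lambda$ satisfies $\|r_{\hat\lambda}\|^2=V_n^\star+o_p(1)$, and $\widehat V/V_n^\star\to1$ in probability.

The feasible $r_\lambda$ form a closed convex set with a deterministic minimum-norm element $r^\star$. By convexity,
$$\|r_{\hat\lambda}-r^\star\|^2\le\|r_{\hat\lambda}\|^2-V_n^\star=o_p(1).$$
Therefore $\sqrt n(\hat\theta-\theta)=\mathbb Gr^\star+o_p(1)$, and Lemma 1(1) gives the normal limit. If $1\in\mathcal I$, every coordinate vector is feasible, so $V_n^\star\le V_{\min}$. ∎
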